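# Sequential Recommendations with Bounded Memory: Two Thresholds and a Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the online recommendation model of Karzand and Bresler, $N$ users of $q_U$ types rate items of $q_I$ types, and no user may receive an item twice. We ask how regret depends on the number of bits $S$ that the recommender retains between time-steps. We prove upper and lower bounds that match up to logarithmic factors over a broad polynomial range of parameters. Below one bit per user, the optimal fraction of dislikes is the binary distortion-rate function. Between one and $\log q_U$ bits per user, regret is the same as if the users had no types. At $\log q_U$ bits per user it can drop by a polynomial factor. Beyond that point a memory of $S$ bits is worth a horizon of $S$ steps, and the long-run number of dislikes per step is $\widetilde\Theta(1+\min\{q_U,\sqrt{q_Uq_I/S}\})$.

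## 1 Introduction

A recommendation service learns by keeping records: who liked what, which users resemble each other, which items are interchangeable. These records are costly to hold, and users may prefer that they not be held at all. How much does a recommender have to remember, and what does it lose by remembering less?

This paper studies the question in the model of Karzand and Bresler [10]. They determined the optimal regret, up to logarithmic factors, for algorithms that see the entire history. Their algorithm learns a portion of the preference matrix that grows with the horizon. With bounded memory this growth must stop, and the best strategy turns out to be different. It saves up items of equal type, learns who likes them just before they are used, and then forgets the answer.

### 1.1 The Recommendation System Model

At each time-step every user receives an item and reports 'like' or 'dislike'. The response depends only on the latent types of the user and the item, through a random preference matrix. Items cannot be repeated to a user, so the system needs a continuing supply of good ones. Regret counts dislikes.

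We add one restriction to [10]: only $S$ bits pass from one time-step to the next. There is no restriction on what the bits encode or on how they are computed.

### 1.2 Contributions

We prove a lower bound on regret for all $S$-bit algorithms and give a deterministic algorithm that matches it up to logarithmic factors. Together they locate two sharp thresholds, at $1$ and at $\log q_U$ bits per user, and determine regret in the three resulting regimes. The match holds under condition (2) below, which covers all $q_I\le N$.

We also identify the memory needed for a vanishing fraction of dislikes. It is one bit per user when $q_Uq_I$ is polynomially smaller than $N^2$. It is $\log q_U$ bits per user when $q_I$ is polynomially larger than $N^2$.

### 1.3 Comparison to Related Work

The closest papers are [10] and its predecessor [4]. From them we take clustering by common ratings and the comparison of items with representatives. We also use two of their lower-bound observations: first ratings are uncertain, and an algorithm that examines few items must show each user many item types. These papers, like other work on recommendation without repetition [1, 3, 5, 14], place no limit on memory. We know of no earlier memory-regret tradeoff for the model.

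Memory limits have been studied for learning from streams [6, 15], experts [16], and bandits [9, 11, 12]. Stochastic bandits admit near-optimal regret with logarithmic memory [11]. There a good arm can be played forever, whereas here good items are used up. Streaming matrix completion [17] seeks an accurate estimate from passively observed entries, and so involves no exploration.

Our lower bound cuts time into windows and takes a union bound over the state entering each window. This method is due to Borodin and Cook [2]. Dinur [8] used it to prove that the collision search of van Oorschot and Wiener [13] has an optimal time-space tradeoff, which is also a square-root law. The window argument ignores the memory limit inside a window, so it cannot detect the threshold at $\log q_U$ bits per user. For that we combine it with an entropy argument on a second, shorter time scale. The curve below one bit per user is Shannon's distortion-rate function for a fair bit [7].

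### 1.4 Notation

Write $[a]=\{1,\dots,a\}$. Logarithms have base 2, and $\lambda=\log N$. The binary entropy function is $h$, with inverse $h^{-1}:[0,1]\to[0,1/2]$. We fix $\alpha,\varepsilon\in(0,1/2)$. Constants $c,C>0$, and those implicit in $O(\cdot)$, may depend on $\alpha$ and $\varepsilon$ and may change between lines. We always assume that $N$ is large in terms of $\alpha$ and $\varepsilon$. The notation $\widetilde\Theta$ hides powers of $\lambda$.

## 2 Model

### 2.1 Problem Setup and Performance Metrics

The users are $[N]$ and the items are $\mathbb N$. At time $t$, user $u$ receives an item $a_{u,t}$ and returns $L_{u,a_{u,t}}\in\{\pm1\}$.

An **$S$-bit algorithm** has states $\sigma_t\in\{0,1\}^S$, with $\sigma_0$ fixed, and operates by
$$
(a_{u,t})_{u}=f_t(\sigma_{t-1},\zeta),\qquad \sigma_t=g_t\big(\sigma_{t-1},(L_{u,a_{u,t}})_{u},\zeta\big).
$$
Here $f_t,g_t$ are arbitrary functions and $\zeta$ is a random seed independent of the preferences. Thus the clock, the parameters, the seed and the workspace within a step are free. Past recommendations are not available unless the state records them. The algorithm must nevertheless avoid giving any user the same item twice.

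As in [10],
$$
\operatorname{regret}(T)=\frac1N\,\mathbb E\sum_{t\le T}\sum_{u\in[N]}\mathbf 1\{L_{u,a_{u,t}}=-1\}.
$$
Let $\operatorname{regret}^*(T,S)$ be its infimum over $S$-bit algorithms. The long-run fraction of dislikes is
$$
\operatorname{slope}(S)=\limsup_{T\to\infty}\operatorname{regret}^*(T,S)/T .
$$

### 2.2 User Preferences

User types $\tau_U(u)$ are uniform on $[q_U]$, item types $\tau_I(i)$ are uniform on $[q_I]$, and the entries of $\Xi\in\{\pm1\}^{q_U\times q_I}$ are uniform. All these variables are independent, and $L_{u,i}=\Xi_{\tau_U(u),\tau_I(i)}$. Throughout we assume
$$
N^\alpha\le q_U\le N^{1-\alpha},\qquad N^\alpha\le q_I\le N^{1/\alpha}. \tag{1}
$$

## 3 Main Result

### 3.1 Conceptual Preliminaries

Memory has two uses. It holds a *profile* of each user, and it holds a *stock* of items grouped by type.

A full profile is the user's type and takes $\log q_U$ bits. With full profiles, about $q_U$ ratings reveal who likes a group of items. Without them, about $N$ ratings are needed. We denote this number by $Q$. A larger stock allows larger groups, so that the price $Q$ is paid less often.

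### 3.2 Theorem Statement

For $Q\in\{q_U,N\}$ define
$$
\mathtt R_Q(T,S)=1+\frac TN\left(1+\min\Big\{Q,\sqrt{\frac{Q\,q_I}{\min\{S,T\}}}\Big\}\right).
$$

**Theorem 3.1 (Main result).** *Assume (1) and*
$$
q_Uq_I\le N^{1-\alpha}\max\{N,S\}. \tag{2}
$$

*(a) If $\varepsilon N\le S\le N$ and $T\ge\lambda^{17}\max\{1,q_I/N\}$, then*
$$
\big|\operatorname{regret}^*(T,S)/T-h^{-1}(1-S/N)\big|\le\varepsilon .
$$

*(b) If $(1+\varepsilon)N\le S\le(1-\varepsilon)N\log q_U$, then for every $T\ge1$,*
$$
c\lambda^{-2}\,\mathtt R_N(T,S)\le\operatorname{regret}^*(T,S)\le C\lambda^{8}\,\mathtt R_N(T,S).
$$

*(c) If $S\ge(1+\varepsilon)N\log q_U$, then for every $T\ge1$,*
$$
c\lambda^{-2}\,\mathtt R_{q_U}(T,S)\le\operatorname{regret}^*(T,S)\le C\lambda^{8}\,\mathtt R_{q_U}(T,S).
$$

*The lower bounds do not require (2).*

The long-run behavior is as follows.

| Bits per user | Optimal number of dislikes per time-step |
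|---|---|
| $\rho<1$ | $(h^{-1}(1-\rho)+o(1))\,N$ |
| between $1$ and $\log q_U$ | $\widetilde\Theta(\sqrt{q_I})$ |
| above $\log q_U$ | $\widetilde\Theta\big(1+\min\{q_U,\sqrt{q_Uq_I/S}\}\big)$ |

**Corollary 3.2 (Memory needed for vanishing slope).** *Assume (1). Put $S^*=N$ if $q_Uq_I\le N^{2-\alpha}$, and $S^*=N\log q_U$ if $q_I\ge N^{2+\alpha}$. In either case,*
$$
\operatorname{slope}(S)\ge c\ \text{ for } S\le(1-\varepsilon)S^*,\qquad \operatorname{slope}(S)\le N^{-c}\ \text{ for } S\ge(1+\varepsilon)S^* .
$$

Both statements are deduced in Appendix B from the lower bounds of Section 4 and the upper bound in Theorem 6.1.

### 3.3 Discussion of Main Result

- For $S\ge T$, the function $\mathtt R_{q_U}$ agrees with the regret curve of [10] up to logarithms. For $T>S$ it is the regret of an optimal unrestricted algorithm that is restarted every $S$ steps.
- Restarting the algorithm of [10] does not by itself meet the memory budget. In its hybrid regime, a run of length $S$ stores at least about $\sqrt{q_Uq_IS}>S$ preferences.
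- Attaining the asymptotic slope of [10], up to logarithms, takes memory comparable to the whole preference matrix.
- The rate in (b) does not involve $q_U$. Having 99% of the bits needed to record the user types gains at most logarithmic factors over having two bits per user.
- For example, let $q_U=\sqrt N$ and $q_I=N$. The number of dislikes per step falls from order $N$ to $\widetilde\Theta(N^{1/2})$ at the first threshold, and to $\widetilde\Theta(N^{1/4})$ at the second. It then decays like $S^{-1/2}$ until $S=N^{3/2}$.
- Condition (2) holds whenever $q_I\le N$. It can be dropped from (c) when $q_U\le N^{(1-\alpha)/2}$ (Appendix B). In general we do not determine the optimal regret when (2) fails. We have not optimized the powers of $\lambda$.

## 4 Information-theoretic Lower Bound on Regret

By conditioning on $\zeta$, we may assume that the algorithm is deterministic.

**High-level strategy.** Below one bit per user, a single time-step suffices for the bound (Section 4.2). For larger $S$ the argument has three parts.

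1. In a window of length about $S$, an algorithm with few dislikes cannot collect many large groups of items of equal type. Every user therefore sees many item types (Section 4.3).
2. Seeing many item types causes dislikes, through new entries of $\Xi$ and through forgotten user types (Section 4.4).
3. The resulting bounds are summed over windows (Section 4.5).

### 4.1 Regularity of the Preference Matrix

Let $k=\lceil\log(2Nq_Uq_I)\rceil=O(\lambda)$. Let $\Omega$ be the event that:

- **(R1)** in every row and column of $\Xi$, the fraction of $+1$ entries is within $N^{-\alpha/3}$ of $1/2$;
- **(R2)** no $k$ distinct rows of $\Xi$ agree on $k$ distinct columns;
- **(R3)** every user type occurs.

**Lemma 4.1.** $\mathbb P(\Omega)\ge1-1/N$.

*Proof.* By Hoeffding's inequality, (R1) fails with probability at most $2(q_U+q_I)\exp(-2N^{\alpha/3})$. By union bounds, (R2) fails with probability at most $(q_Uq_I)^k2^{-k(k-1)}\le N^{-k}$, and (R3) with probability at most $q_U\exp(-N^\alpha)$. ∎

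### 4.2 Fewer Than One Bit per User

**Proposition 4.2.** *If $S\le\rho N$ with $\rho\le1$, then $\operatorname{regret}(T)\ge(h^{-1}(1-\rho)-o(1))T$, uniformly in $\rho$ and $T$.*

*Proof.* Fix $x>0$ and suppose that $\delta=h^{-1}(1-\rho)-x$ is positive. Condition on $\tau_I$ and on a matrix $\Xi$ satisfying (R1). Fix a time $t$ and a state $\sigma$.

The responses to the fixed recommendations $f_t(\sigma)$ depend on different user types, so they are independent. Each takes either value with probability at most $1/2+o(1)$. At most $2^{h(\delta)N}$ response vectors contain at most $\delta N$ dislikes. By a union bound, the probability that some state yields at most $\delta N$ dislikes is at most
$$
2^{(\rho+h(\delta)-1+o(1))N}.
$$
Concavity gives $1-\rho-h(\delta)\ge1-h(1/2-x)>0$, so this probability is $o(1)$. Each step therefore has at least $(\delta-o(1))N$ expected dislikes, and $x$ was arbitrary. ∎

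### 4.3 Constraints Within a Window

A *window* is an interval of $K$ time-steps. Put $z=\lambda$ if it begins at time 1, and $z=S+\lambda$ otherwise. Within the window, let

- $D$ be the number of dislikes;
- $M$ be the number of distinct items recommended, and $M(J)$ the number of these with type in $J\subseteq[q_I]$;
- $V$ be the number of distinct entries $(\tau_U(u),\tau_I(a_{u,t}))$ of $\Xi$ that are probed.

**Lemma 4.3.** *Fix a window and $\theta\ge2$. With probability at least $1-4/N$, the event $\Omega$ holds, $M\le4(D+z)$, $V\le4(D+z)$, and*
$$
M(J)\le\frac{2|J|}{\log\theta}\Big(\frac{\theta M}{q_I}+\log q_I\Big)+z\qquad\text{for all }J\subseteq[q_I]. \tag{3}
$$

*Proof.* The algorithm enters the window in one of at most $2^{z}/N$ states. Fix one of them and run the window from that state, without conditioning on its being the true state. This run may repeat items, which does no harm.

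We show that for this run, each of the three assertions fails together with (R1) holding with probability at most $2^{-z}$. The true run always coincides with one of the fixed-state runs, so a union bound and Lemma 4.1 then finish the proof. List the recommendations by time, and within a step by user.

*Items.* Condition on $\tau_U$ and on $\Xi$ satisfying (R1). Reveal the type of each item at its first appearance in the list. The first $j-1$ revealed types determine whether a $j$th item appears, which item it is, and who receives it first. Its type is therefore conditionally uniform.

Let $X_j$ indicate that this first recommendation is disliked. Its conditional mean is at least $1/3$. Since $2^{1/4}\cdot\frac56<1$, the process $2^{j/4-(X_1+\dots+X_j)}$, stopped at $j=M$, is a supermartingale. By Ville's inequality, $M/4-D\le z$ except with probability $2^{-z}$.

*Entries.* Condition instead on $\tau_U$ and $\tau_I$, and reveal each entry of $\Xi$ when it is first probed. Each is conditionally a fair sign, so the same argument gives $V/4-D\le z$.

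*Sets of types.* Return to the first exposure process and fix $J\ne\varnothing$. Let $X_j$ now indicate that the $j$th item has type in $J$. The conditional mean of $\theta^{X_j}$ is at most $1+\theta|J|/q_I\le2^{2\theta|J|/q_I}$. By Ville's inequality,
$$
M(J)\log\theta\le2\theta M|J|/q_I+2|J|\log q_I+z
$$
except with probability $2^{-z}q_I^{-2|J|}$. Finally, $\sum_{J\neq\varnothing}q_I^{-2|J|}\le\sum_{j\ge1}q_I^{-j}\le1$ and $\log\theta\ge1$. ∎

Put $\eta=\varepsilon/20$, and call a window *long* if $K\ge z/\eta$. For a long window and $\theta\ge2$, define the nonrandom quantities
$$
B=\frac8\eta\,\mathbb ED,\qquad s=\Big\lceil\frac4{\log\theta}\Big(\frac{\theta B}{q_I}+\log q_I\Big)\Big\rceil. \tag{4}
$$
An item type $j$ is *crowded* if $M(\{j\})>s$.

**Lemma 4.4.** *For a long window there is an event $G\subseteq\Omega$ with $\mathbb P(G)\ge1-2\eta$ on which $K\le M\le B$, $V\le B$, and each user receives at most $2\eta K$ items of crowded types.*

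*Proof.* Let $G$ be the event of Lemma 4.3 intersected with $\{8D\le B\}$. Markov's inequality gives $\mathbb P(G)\ge1-\eta-4/N\ge1-2\eta$.

A user receives $K$ distinct items, so $K\le M$ and $4z\le4\eta K\le M/2$. On $G$ we get $M\le4D+M/2$, hence $M\le8D\le B$. Likewise $V\le4D+M/2\le B$.

Let $J$ be the set of crowded types, so that $s|J|\le M(J)$. By (3),
$$
M(J)\le s|J|/2+z\le M(J)/2+z.
$$
Thus $M(J)\le2z\le2\eta K$, and each of these items reaches a given user at most once. ∎

### 4.4 Many Item Types Induce Regret

**Constraint I: new entries.**

**Lemma 4.5.** *Every long window satisfies $Bs\ge q_UK/2$.*

*Proof.* On $G$, each user receives at least $K/2$ distinct items of uncrowded types. These span at least $K/(2s)$ types. By (R3), $B\ge V\ge q_UK/(2s)$. This suffices because $G$ has positive probability and $B,s$ are not random. ∎

**Constraint II: forgotten user types.** A user's ratings of $k$ item types nearly determine the user's type. If the state is too small to contain all user types, the missing information must come from recent feedback. Feedback with few dislikes has too little entropy to supply it.

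**Lemma 4.6.** *Suppose $S\le(1-\varepsilon)N\log q_U$. Every long window with $K\ge2ks$ satisfies $Bs\log(2s)\ge cNK$.*

*Proof.* Put $W=2ks$, and choose $p=\lfloor K/W\rfloor\ge K/(2W)$ disjoint blocks of $W$ consecutive steps in the window. Call a user *exposed* in a block if (R2) holds and the user receives at least $k$ item types in that block.

Suppose $G$ holds and $u$ is not exposed in a block. Then $u$ receives fewer than $ks=W/2$ items of uncrowded types there, and so more than $W/2$ of crowded types. By Lemma 4.4, this happens in at most $4\eta K/W\le8\eta p$ blocks. Let $\nu_j$ be the expected fraction of users not exposed in block $j$. Since $\mathbb P(G^c)\le2\eta$,
$$
\frac1p\sum_{j}\nu_j\le10\eta=\varepsilon/2. \tag{5}
$$

Fix a block $j$. Let $\sigma$ be the state entering it, let $Y\in\{\pm1\}^{NW}$ be its feedback, and put $Z=(\Xi,\tau_I)$. The pair $(\sigma,Y)$ determines all recommendations in the block. Hence $(Z,\sigma,Y)$ determines which users are exposed. By (R2), it leaves fewer than $k$ possible types for each exposed user. Since $\tau_U$ is independent of $Z$,
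$$
\begin{aligned}
N\log q_U=H(\tau_U\mid Z)&\le H(\sigma)+H(Y)+H(\tau_U\mid Z,\sigma,Y)\\
&\le S+H(Y)+N\log k+\nu_jN\log q_U .
\end{aligned}
$$
Let $\delta_j$ be the expected fraction of dislikes in the block. Subadditivity and concavity give $H(Y)\le NWh(\delta_j)$. Average over $j$, write $\delta$ for the mean of the $\delta_j$, and use (5):
$$
Wh(\delta)\ge\tfrac\varepsilon2\log q_U-\log k\ge c\lambda .
$$
Thus $h(\delta)\ge c/s$. From $h(\delta)\le2\sqrt\delta$ we get $\log(e/\delta)\le C\log(2s)$. Then $h(\delta)\le\delta\log(e/\delta)$ gives $\delta\ge c/(s\log(2s))$. Finally, $\delta\le\mathbb ED/(NpW)\le B/(NK)$. ∎

### 4.5 Combining the Constraints

**Theorem 4.7.** *Assume (1) and $S\ge N$. Every $S$-bit algorithm satisfies the following.*

1. *$\operatorname{regret}(T)\ge c\lambda^{-2}\mathtt R_{q_U}(T,S)$.*
2. *If $S\le(1-\varepsilon)N\log q_U$, then $\operatorname{regret}(T)\ge c\lambda^{-2}\mathtt R_N(T,S)$.*
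3. *If $S\le(1-\varepsilon)N\log q_U$, $q_I\ge N^{2+\alpha}$ and $T\ge C\lambda$, then $\operatorname{regret}(T)\ge cT$.*

*Proof.* The first step has $N/2$ expected dislikes, so $\operatorname{regret}(T)\ge1/2$. Since $\mathtt R_Q\le1+2T$, this settles parts 1 and 2 when $T<\lambda/\eta$. Assume from now on that $T\ge\lambda/\eta$.

Put $K=\min\{T,\lceil(S+\lambda)/\eta\rceil\}$, which is within a constant factor of $\min\{S,T\}$. Take $\lfloor T/K\rfloor\ge T/(2K)$ consecutive windows of length $K$, starting at time 1. All are long, so $B\ge K$ in each by Lemma 4.4. Also $B\ge N$ in each, because either the window contains time 1 or $K\ge S\ge N$.

For parts 1 and 2, take $\theta=2$, with $Q=q_U$ and $Q=N$ respectively. We claim that every window satisfies
$$
Bs\ge cQK/\lambda. \tag{6}
$$
For part 1 this is Lemma 4.5. For part 2, note that $K\le CN\lambda$. If $K\ge2ks$, then $\log(2s)\le C\lambda$ and Lemma 4.6 gives (6). Otherwise $s>K/(2k)$, and (6) follows from $B\ge N$.

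By (4), $s\le C(B/q_I+\lambda)$. Substituting in (6) gives
$$
B\ge c\min\Big\{QK/\lambda^2,\sqrt{Qq_IK/\lambda}\Big\}.
$$
Combine this with $B\ge K$, sum $\mathbb ED=\eta B/8$ over the windows, and use $\operatorname{regret}(T)\ge1/2$. Parts 1 and 2 follow.

For part 3, take $\theta=N^{\alpha/2}$. Since $D\le NK$, we have $B\le CN^2\lambda$ and $\theta B/q_I\le1$. Hence $s\le C$ by (4). As $K\ge\min\{T,N\}\ge2ks$, Lemma 4.6 gives $B\ge cNK$ in every window. ∎

## 5 A Small-Memory Algorithm and its Approximate Regret: Heuristic Analysis

This section motivates the algorithm and ignores logarithms. The proofs do not rely on it.

### 5.1 Overview of Algorithm

The algorithm stores about $S$ item names in $\ell$ *buckets*. Each bucket holds $s=S/\ell$ items of a single type. A small group of users screens new items to fill future buckets, while everyone else consumes the current ones. Preferences for a bucket are learned when it is opened and forgotten when it is empty.

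With full profiles, one user of each type tests the bucket. Without them, users form *teams* of constant size $b$. A team tries buckets until it finds one that all its members like. The index of that bucket is about $2^b$, so storing it takes about one bit per member. Tolerating a fraction $\delta$ of dislikes lowers this to $1-h(\delta)$ bits.

### 5.2 Optimizing the Costs

A screened item fits some bucket with probability $\ell/q_I$, and the system consumes about one item per step. Preferences are learned once every $s$ steps, at cost $Q$. The cost per step is therefore about
$$
\frac{q_I}{\ell}+\frac{Q\ell}{S},
$$
whose minimum has order $\sqrt{Qq_I/S}$. Permanently storing $\ell=S/q_U$ columns of $\Xi$ would instead cost $q_Uq_I/S$ per step, the square of the optimum.

Each user rates only one item per step, so screening must be spread over enough user types. The algorithm stores their ratings of one representative of each bucket. This takes about $q_Uq_I/N$ bits and is the reason for condition (2).

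## 6 Algorithm Pseudocode

The algorithm has a **typed mode**, with $Q=q_U$ and $\delta=0$, and a **team mode**, with $Q=N$. Team mode takes a tolerance $\delta\in[0,1/2]$ and a constant slack $\beta>0$. Here and in Appendix A, constants and the lower limit on $N$ may also depend on $\beta$.

### 6.1 Notation Used in the Algorithm

Disjoint ranges of items are reserved in advance for the different uses of *new items* below. A new item is thus named by the clock and costs no memory. A user with no other instruction *idles*, meaning that it receives a new item reserved for that user and step. To *abort* is to set a flag and let everyone idle until the epoch ends.

Time is divided into *epochs* of $K$ steps, each starting with blank memory and its own items. After $r+1$ set-up steps, an epoch consists of *stages* $0,1,2,\dots$ of lengths $m_0,2m_0,4m_0,\dots$, cut off when the epoch ends.

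A stage of length $m$ is divided into *periods* of $s$ steps. Each period has $r$ buckets, so the stage has $\ell=rm/s$ buckets. Each bucket has a new item as its *representative* and has room for $s$ items. In stage 0 we take $s=1$, and each bucket consists of its representative. Later buckets are filled by Screen.

User clusters are ordered by their smallest members and grouped into $\lfloor q_U/r\rfloor$ *panels* of $r$ consecutive clusters. For $i\le n$, the $i$th *crew* of a panel consists of the $i$th member of each of its clusters. Crews are listed panel by panel. The $r$ ratings that a crew gives an item form the item's *fingerprint* on that panel. In typed mode, the last $r$ members of each cluster are its *scouts*.

### 6.2 Algorithm Pseudocode

**Algorithm 1: Epoch**

1. Run UserClustering, which takes $r$ steps.
2. Spend one step on Scout for the first period in typed mode, or on idling in team mode.
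3. In each stage, do the following in parallel.
   - Run Screen for the next stage, if that stage begins within the epoch.
   - Run Serve in each period for the *available* users: those not employed by Screen during this stage or the preceding one.

**Algorithm 2: UserClustering**

1. Let $A=[N]$ in typed mode and $A=[\lfloor N/\lambda^2\rfloor]$ in team mode. Start with $A$ as one cluster.
2. Repeat $r$ times: recommend one new item to all of $A$, split each cluster by the responses, and keep only the cluster labels.
3. Abort unless there are $q_U$ clusters, each with at least $n+r$ members.

**Algorithm 3: Screen** (for a stage of length $m$)

1. Employ the first $w$ crews. They lie in $\lceil w/n\rceil$ panels.
2. During the first $m/4$ steps, the first crew of each such panel rates the $\ell$ representatives. Store their fingerprints.
3. In each of the next $m/4$ steps, every employed crew rates its own new item, called a *candidate*. Add the candidate to the first non-full bucket whose representative has the same fingerprint on that panel. Discard it if there is no such bucket.
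4. Erase the fingerprints. Abort if some bucket is not full.

**Algorithm 4: Scout** (for a period)

1. In each cluster, the $j$th scout rates the $j$th representative of the period, for $j\in[r]$.
2. For each cluster, record one bucket whose representative was liked. Abort if there is none.

**Algorithm 5: Serve** (one period)

- *Typed mode.* In step $i\in[s]$, each available user receives the $i$th item of the bucket recorded for its cluster. In step $s$ the scouts are excepted: they run Scout for the next period, or idle if there is none.
- *Team mode.* The users form $\lfloor N/b\rfloor$ fixed teams of size $b$, and any remaining users are not served. Each team starts the period with a pointer equal to 1. In step $i\in[s]$, its available members receive the $i$th item of the bucket it points to. If more than $\delta b$ of them dislike it, the pointer increases by one. Abort if a pointer would exceed $r$ or the sum of the pointers would exceed $(\kappa+2)\lfloor N/b\rfloor/\pi$.

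### 6.3 Choice of Algorithm Parameters

Put $\gamma=3+1/\alpha$ and $\kappa=\lceil2\gamma/\alpha\rceil$. In typed mode let $b=1$. In team mode let $\pi=\mathbb P(\mathrm{Bin}(b,1/2)\le\delta b)$, and choose $b$ so that
$$
\frac1b\log\frac{e(\kappa+2)}{\pi}\le1-h(\delta)+\beta. \tag{7}
$$
Such a $b$ can be chosen depending only on $\alpha$ and $\beta$, because $\pi\ge2^{-b(1-h(\lfloor\delta b\rfloor/b))}/(b+1)$. Set
$$
r=\lceil2^{b+1}(\gamma+2/\alpha)\lambda\rceil,\qquad n=\Big\lfloor\frac{N}{3\lambda^2q_U}\Big\rfloor .
$$
Let $m_0$ be the least power of two that is at least $\lambda^2+\lambda^{10}q_I/Q$. For a stage of length $m>m_0$, let $s$ be the largest power of two not exceeding
$$
\min\Big\{m,\ \max\big\{\sqrt{Qm/q_I},\ m/q_I\big\}\Big\},
$$
and put $w=\lceil96\,rsq_I/m\rceil$.

### 6.4 Upper Bound on Regret

**Theorem 6.1.** *Assume (1) and $K\le Nq_I$. The algorithm never repeats an item to a user, and it always uses at most*
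$$
P+O\big(N/\lambda+\lambda^2K+\lambda^5q_Uq_I/N\big)
$$
*bits. Here $P=N\lceil\log q_U\rceil$ in typed mode and $P=(1-h(\delta)+\beta)N$ in team mode. The term $\lambda^5q_Uq_I/N$ is absent if $K\le q_I/Q$.*

*For $t\le K$, the expected number of dislikes in the first $t$ steps of an epoch is at most*
$$
\delta Nt+O\Big(\lambda^3N+\lambda^2K+\lambda^6\min\big\{QK,\sqrt{Qq_IK}\big\}\Big).
$$

The proof is in Appendix A.

## A Performance Analysis: Proof of Theorem 6.1

### A.1 Feasibility

Consider a stage of length $m>m_0$ that begins within the epoch. The preceding stage is complete, so $m\le2K$. The definitions give
$$
s\ge\frac{\lambda^2}2\ge4r,\qquad \frac m{2q_I}\le s\le\sqrt{\frac{Qm}{q_I}}+\frac m{q_I},\qquad \frac ms\le2+2\sqrt{\frac{q_Im}Q}. \tag{8}
$$
Consequently
$$
\ell\le\min\{m/4,\ 2rq_I\},\qquad w\le192\,rsq_I/m,\qquad w\ell\le192\,r^2q_I. \tag{9}
$$
In particular, there is time to rate the representatives. Since $\sqrt{Qq_I/m}\le N/\lambda^5$, we have $w=O(N/\lambda^4)$. This is less than the number of crews, which is $n\lfloor q_U/r\rfloor\ge cN/\lambda^3$.

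No item is repeated, even if the clustering is wrong. A candidate is rated by one crew and enters at most one bucket. It is then served in only one time-step, when that crew is unavailable. A representative is shown once to some crew members and scouts, and these two groups are disjoint. Representatives are served only in stage 0, whose representatives are not screened and during which scouts are never served.

### A.2 Memory

Users of the same type are never separated, so there are at most $q_U$ clusters at all times. The labels take $N\lceil\log q_U\rceil$ bits in typed mode and $O(N/\lambda)$ bits in team mode. The labels and the clock determine the crews, the scouts and the available users.

Stage 0 needs no stored item names. Apart from it, the algorithm holds the buckets of at most two stages at a time. Each such stage has $rm$ items, and each item is specified by an index among at most $Nm$ candidates. This takes $O(\lambda^2K)$ bits. By (9), the fingerprints take
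$$
\lceil w/n\rceil\ell r\le192\,r^3q_I/n+\ell r=O(\lambda^5q_Uq_I/N+\lambda K)
$$
bits. If $K\le q_I/Q$, then $K\le m_0$ and Screen is never run.

In typed mode, the recorded buckets take $q_U\lceil\log r\rceil\le N/\lambda$ bits. For team mode, the number of positive integer vectors of length $p$ with sum at most $xp$ is $\binom{\lfloor xp\rfloor}p\le(ex)^p$. Take $p=\lfloor N/b\rfloor$ and $x=(\kappa+2)/\pi$. By the abort rule and (7), the pointers fit in $(1-h(\delta)+\beta)N+1$ bits. This proves the memory bound.

### A.3 Error Events

Call an epoch *successful* if it does not abort, its clusters are the type classes of $A$, and every bucket contains only items of its representative's type.

**Lemma A.1.** *An epoch is successful with probability at least $1-1/N$.*

*Proof.* New items are fixed in advance, so the events below are defined in terms of $\tau_U,\tau_I,\Xi$ whether or not the algorithm aborts. Each fails with probability $O(N^{-\gamma})$. There are $O(K)=O(N^{\gamma-2})$ of them, so a union bound suffices.

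*Users.* By Chernoff bounds, each type has at least $n+r$ members in $A$ and at most $2N/q_U$ members in total. The number of teams containing two users of one type is binomial with mean at most $bN/q_U$. By a Chernoff bound it is at most $N/\lambda^2$.

*Clusters and scouts.* By Hoeffding's inequality, any two rows of $\Xi$ agree in at most $2q_I/3$ columns, and each row has at most $2q_I/3$ dislikes. Given such a matrix, the clustering items fail to separate some pair of types with probability at most $q_U^2(2/3)^r$. In a given period, some user type dislikes all $r$ representatives with probability at most $q_U(2/3)^r$.

*Fingerprints.* Order the user types by first appearance and group them $r$ at a time. This grouping is independent of $\Xi$, and it gives the panels when the clustering is correct. The probability that two item types have the same fingerprint on some group is at most $q_Uq_I^22^{-r}$.

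*Buckets.* In a screened stage, the number of representatives of a given type is binomial with mean at most $2r$, by (9). It exceeds $12r$ with probability at most $2^{-12r}$. There are $wm/4\ge24rsq_I$ candidates, so fewer than $12rs$ have that type with probability at most $e^{-3rs}$. A union bound over types shows that all buckets are filled.

*Pointers.* Fix a period. The probability that at least $\kappa$ of its representatives repeat the type of an earlier one is at most $(r^2/q_I)^\kappa\le N^{-\gamma}$. Condition on representative types with fewer repeats, and on user types as in the first paragraph. The rows of $\Xi$ remain independent and uniform.

A team's *target* is the first index whose representative is disliked by at most $\delta b$ of all its members, or $r+1$ if there is none. When the buckets have the correct types, the pointer never passes the target. This remains true if some members are unavailable.

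Distinct item types are acceptable to a given team independently, each with probability at least $2^{-b}$. Hence some target exceeds $r$ with probability at most $N(1-2^{-b})^{r-\kappa}\le N^{-\gamma}$.

For a team with $b$ distinct user types, the acceptance probability is $\pi$, so its expected target is at most $\kappa+1/\pi$. The sum of all targets therefore has mean at most
$$
(\kappa+1/\pi)\lfloor N/b\rfloor+(r+1)N/\lambda^2.
$$
Changing one row of $\Xi$ changes this sum by at most $2Nr/q_U$. By McDiarmid's inequality, it exceeds its mean by $N/\lambda$ with probability at most $\exp(-q_U/(2\lambda^2r^2))$. Otherwise it is at most $(\kappa+2)\lfloor N/b\rfloor/\pi$, and neither pointer rule causes an abort. ∎

### A.4 Dissecting the Regret

By Lemma A.1, unsuccessful epochs contribute at most $K$ expected dislikes. In a successful epoch, count every recommendation not served from a bucket as a dislike. The set-up costs at most $N(r+1)$, and users outside teams cost at most $bK$.

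In typed mode every served item is liked, and scouting costs at most $rq_U$ per period. In team mode a team has at most $\delta b$ dislikes per step, except in the at most $r$ steps of a period in which its pointer moves. In both modes, therefore, a period costs at most $rQ$ beyond $\delta N$ per step.

Put $F=\min\{QK,\sqrt{Qq_IK}\}$. The periods of stage 0 cost at most
$$
rQ\min\{K,m_0\}\le2r\lambda^2N+r\min\{QK,\,2\lambda^{10}q_I\}=O(\lambda^3N+\lambda^6F).
$$
For a later stage of length $m$, the periods cost at most $rQm/s$. Its $wr$ screening users are unavailable for at most $3m/2$ steps. By (8) and (9), these two costs total
$$
O\big(\lambda N+\lambda^2\sqrt{Qq_Im}+\lambda^2m\big).
$$
There are $O(\lambda)$ such stages, and their lengths double and are at most $2K$. They occur only if $K>q_I/Q$, in which case $F=\sqrt{Qq_IK}$. Their total cost is thus $O(\lambda^2(N+K+F))$. Adding the contributions proves Theorem 6.1. ∎

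## B Optimal Regret: Proofs of Theorem 3.1 and Corollary 3.2

*Proof of Theorem 3.1.* The lower bounds are Proposition 4.2 and Theorem 4.7. For the upper bounds, take
$$
K=\min\{T,\ \lfloor S/\lambda^3\rfloor,\ Nq_I\}.
$$
In all three regimes $S\ge\varepsilon N$. By (2), the memory bound of Theorem 6.1 is $P+o(S)$. There are at most $2T/K$ epochs, and
$$
\frac TK\le1+C\lambda^3\frac TN,\qquad \sqrt{\frac{Qq_I}K}\le1+C\lambda^{3/2}\sqrt{\frac{Qq_I}{\min\{S,T\}}}.
$$
Summing Theorem 6.1 over the epochs gives
$$
\operatorname{regret}(T)\le\delta T+C\lambda^8\,\mathtt R_Q(T,S). \tag{10}
$$
It remains to choose the mode so that $P\le(1-c)S$.

For (c), use typed mode. For (b), use team mode with $\delta=0$ and $\beta=\varepsilon/2$.

For (a), put $\rho=S/N$ and use team mode with
$$
\delta=\min\big\{\tfrac12,\ h^{-1}(1-\rho)+\tfrac\varepsilon2\big\},\qquad 2\beta=\min\big\{\varepsilon,\ 1-h(\tfrac12-\tfrac\varepsilon2)\big\}.
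$$
Concavity of $h$ and $\rho\ge\varepsilon$ give $1-h(\delta)\le\rho-2\beta$, so $P\le S-\beta N$. By (2) and the assumption on $T$,
$$
\frac{\mathtt R_N(T,S)}T\le\frac1T+\frac1N+\sqrt{\frac{q_I}{N\min\{S,T\}}}=O(\lambda^{-17/2}).
$$
Thus (10) is at most $(\delta+\varepsilon/2)T$. ∎

**Remark B.1.** If $S\le q_I/q_U$, typed mode stores no fingerprints, so (c) holds without (2). If $q_U^2\le N^{1-\alpha}$ and (2) fails, then $q_I>N^{1-\alpha}S/q_U\ge q_US$. For such $q_U$, part (c) therefore holds for every $q_I$ allowed by (1).

*Proof of Corollary 3.2.* The slope is nonincreasing in $S$, so it suffices to consider $S=\lfloor(1-\varepsilon)S^*\rfloor$ and $S=\lceil(1+\varepsilon)S^*\rceil$.

Suppose $q_Uq_I\le N^{2-\alpha}$. Proposition 4.2 gives the lower bound. Theorem 3.1(b) gives $\operatorname{slope}(S)\le C\lambda^8\sqrt{q_I}/N\le N^{-c}$.

Suppose $q_I\ge N^{2+\alpha}$. Part 3 of Theorem 4.7 gives the lower bound. Since $\lceil(1+\varepsilon)S^*\rceil\le q_I/q_U$, Remark B.1 gives $\operatorname{slope}(S)\le C\lambda^8q_U/N\le N^{-c}$. ∎

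## C Concentration Lemmas

The following standard inequalities were used.

- **Chernoff.** If $X$ is binomial with mean $\mu$, then $\mathbb P(X\le\mu/2)\le e^{-\mu/8}$ and $\mathbb P(X\ge2\mu)\le e^{-\mu/3}$. Also $\mathbb P(X\ge x)\le2^{-x}$ for $x\ge6\mu$.
- **McDiarmid.** If $X$ is a function of $p$ independent variables, and changing any one of them changes $X$ by at most $a$, then $\mathbb P(X-\mathbb EX\ge x)\le\exp(-2x^2/(pa^2))$ for $x>0$. Hoeffding's inequality is the case of a sum.
- **Ville.** If $(Z_j)$ is a nonnegative supermartingale with $Z_0=1$, then $\mathbb P(\sup_jZ_j\ge x)\le1/x$ for $x>0$.
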